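# Searching for a Hidden Markov Anomaly Without an Oracle: The Optimal Risk and the Size of Its Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ processes is anomalous, and $K$ of them can be probed at a time. The anomalous process moves between a normal and an abnormal state according to a hidden Markov chain. Citron, Cohen and Zhao proposed the ADHM algorithm for locating it, and showed asymptotic optimality when an oracle supplies the distribution of the hidden state. We solve the problem without the oracle. Let $c$ be the cost per step and $L=\log(1/c)$. The minimal Bayes risk is $c(L/I^*+\Delta)$, where $I^*$ is the value of an average-reward control problem and, under a second moment condition, $-O(1)\le\Delta\le O(\sqrt L)$. A new algorithm attains the upper bound. We prove that ADHM itself is not asymptotically optimal when $1<K<M$ and the chain is positively correlated, nor, for observations such as exponential or Gaussian ones, when it is negatively correlated. Finally, the bound on $\Delta$ is sharp: with only three processes, $\Delta$ can have order $\log L$ or order $L^\gamma$ for any $\gamma\in(0,1/2]$.

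## I. Introduction

Faults and intrusions are often intermittent. A failing component or a compromised node can look normal for a while, so a monitor with few sensors must decide both where and when to look.

Citron, Cohen and Zhao [1] model this with $M$ *cells*, one of which holds a *target*. Normal cells produce independent observations with density $f$. The target produces observations with density $f$ or $g$, according to the state of a hidden two-state Markov chain. The searcher probes $K$ cells per step and must locate the target quickly and reliably.

Memory changes the value of a probe, even in a normal cell. A normal-looking observation is strong evidence against a cell only if a target in that cell would probably have been abnormal at that moment. This probability depends on when the cell was probed before and on what was seen.

### A. Searching for Anomalies with Memory

The problem belongs to the sequential design of experiments initiated by Chernoff [2]. For i.i.d. observations, Cohen and Zhao [3] proved that a rule based on ranking the cells by their sum log-likelihood ratios (LLRs) is asymptotically optimal. Nitinawarat and Veeravalli [4] treated controlled Markov observations. Karthik and Sundaresan [5] studied an odd arm among restless, fully observed Markov chains and expressed the optimal rate through a Markov decision problem. Their bounds match when a "trembling hand" forces random probes, and they leave hidden Markov observations open. Dayanik and Yamazaki [6] treat hidden Markov models without control of the sensing.

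The closest work is [1]. Its algorithm, ADHM, probes the $K$ cells with the largest sum LLRs. Theorem 1 of [1] gives first-order optimality in an oracle model, in which the hidden-state distribution takes finitely many values, is common to all cells, and has a law that probing does not affect. Optimality in the actual model is left open there.

### B. Main Results

We work in the actual model, with discrete or continuous observations.

1. **Optimal risk.** For all $M$ and $K$ we identify the optimal rate $I^*$ and give an algorithm that attains it, assuming only $0<D(g\|f)<\infty$ and positive transition probabilities. Under a second moment condition its risk is within $O(c\sqrt L)$ of the minimum (Theorem 1). No ergodicity of the controlled beliefs is assumed.
2. **An explicit rule.** Under two checkable inequalities, the algorithm's main phase probes the suspected target and the $K-1$ other cells with the largest *beliefs* (Theorem 2).
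3. **The question left open in [1].** For $1<K<M$, ADHM loses a constant factor whenever the chain is positively correlated, and under a mild condition when it is negatively correlated. With one filter per cell, it is asymptotically optimal for $K=M$, and for $K=1$ when $M$ is large (Theorem 3).
4. **The remainder.** Every growth exponent in $[0,1/2]$ occurs, already for $M=3$ and $K=2$ (Theorem 4).

### C. Other Related Work

Second-order terms for independent observations were studied by Keener [7], Lalley and Lorden [8], and Dragalin, Tartakovsky and Veeravalli [9]. For finitely many i.i.d. experiments with bounded LLRs, Peng and Cheng [10] show that with at most five hypotheses the remainder has order $1$, $\log L$, $L^{1/4}$ or $L^{1/2}$. With six hypotheses they obtain every exponent in $(0,1/8]$. Theorem 4 shows that no such finite list exists under hidden Markov dependence, even for three hypotheses.

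Several of our tools are borrowed. A short pilot followed by verification goes back to Kiefer and Sacks [11]. Completing a deficit by round robin, and correcting an imbalance over halving stages, also appear in [10]. The use of convexity to control a partially observed average-reward problem follows Platzman [12]. Theorem 2 is akin to results on myopic channel sensing [13] and to structural results obtained from Lipschitz bounds [14]. Our balancing device combines the classical folding map of the affine symmetric group [15] with a random grid offset, which Kalai and Vempala [16] used to make switches rare.

### D. Organization

Section II gives the model. Section III presents the algorithm and Theorems 1–3. Section IV treats the remainder, and Section V concludes. All proofs are in the Appendix.

## II. System Model and Problem Formulation

Let $M\ge2$, $1\le K\le M$ and $d=M-1$. Hypothesis $H_m$, which has prior probability $\pi_m>0$, says that the target is in cell $m$. We write $\mathbf P_m$ and $\mathbf E_m$ for its law and expectation.

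The hidden chain moves from state 0 to state 1 with probability $\alpha$, and back with probability $\beta$, where $0<\alpha,\beta<1$. It is stationary and evolves whether or not it is probed. Given the chain, all observations are independent. They have density $g$ in the target cell when the state is 1, and density $f$ otherwise. The parameters are known, and $0<D(g\|f)<\infty$. Put $\lambda=g/f$. For second-order bounds we also assume

$$\mathbf E_g[(\log^+\lambda)^2]<\infty. \tag{1}$$

A strategy $\Gamma=(\phi,\tau,\delta)$ consists of sets $\phi(n)$ of $K$ cells chosen from the past, a stopping time $\tau$, and a decision $\delta$. It may be randomized. As in [1], the error probability and the Bayes risk are

$$P_e=\sum_m\pi_m\mathbf P_m(\delta\ne m),\qquad R(\Gamma)=P_e+c\sum_m\pi_m\mathbf E_m\tau. \tag{2}$$

We study $R^*=\inf_\Gamma R(\Gamma)$ as $L=\log(1/c)\to\infty$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend on the model but not on $c$ or the strategy.

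## III. The Reflected Role Search (RRS) Algorithm

Let $\rho=1-\alpha-\beta$ be the correlation of the chain, and let $p^*=\alpha/(\alpha+\beta)$. Let $J=[\underline p,\overline p]$ be the interval with endpoints $\alpha$ and $1-\beta$. It has length $|\rho|$, contains $p^*$, and lies in $[\varepsilon,1-\varepsilon]$, where $\varepsilon=\min\{\alpha,1-\alpha,\beta,1-\beta\}$. Define

$$g_p=(1-p)f+pg,\qquad u(p)=D(g_p\|f),\qquad v(p)=D(f\|g_p),$$

$$\ell(p,x)=\log(1-p+px),\qquad B(p,x)=\frac{px}{1-p+px},\qquad Tp=\alpha+\rho p.$$

On $J$, the functions $u$ and $v$ are finite, positive, increasing and convex.

Each cell $j$ has its own *belief* $p_j(n)\in J$, the probability under $H_j$ that the state at time $n$ is 1, given the past. Write $\lambda_j(n)$ for the value of $\lambda$ at its observation. Then $p_j(1)=p^*$ and

$$p_j(n+1)=\begin{cases}TB(p_j(n),\lambda_j(n)),&j\in\phi(n),\\ Tp_j(n),&j\notin\phi(n).\end{cases} \tag{3}$$

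The exact sum LLR of cell $j$ is

$$S_j(n)=\sum_{t\le n}\mathbf 1\{j\in\phi(t)\}\,\ell(p_j(t),\lambda_j(t)). \tag{4}$$

The optimal rate comes from a control problem with $M$ *roles*. Role 0 is the target, and roles $1,\dots,d$ are normal. The state is $q\in J^M$, and an action is a set $A$ of $K$ roles. Roles in $A$ receive independent observations, from $g_{q_0}$ for role 0 and from $f$ for the others. Every coordinate is then updated as in (3). Let $P_A$ be the transition kernel, and let the reward be

$$r(q,A)=u(q_0)\mathbf 1\{0\in A\}+\frac1d\sum_{i\in A\setminus\{0\}}v(q_i). \tag{5}$$

Let $V_n(q)$ be the largest expected reward in $n$ steps.

**Lemma 1.** *There are a number $I^*>0$ and a Lipschitz function $h$ on $J^M$ such that*

$$I^*+h(q)=\max_A\{r(q,A)+P_Ah(q)\}. \tag{6}$$

*The function $h$ is convex in $q_0$. It is symmetric in $q_1,\dots,q_d$ and $1/(\varepsilon d)$-Lipschitz in each of them. Moreover $|V_n(q)-nI^*|\le C$ for all $n$ and $q$.*

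When $\rho=0$, the interval $J$ is a point and $I^*=\max_A r$ is the rate found in [3].

### A. The RRS Algorithm

Following (6) maximizes the *average* evidence against the normal cells, whereas stopping requires evidence against *each* of them. RRS therefore runs the optimal control on roles, and occasionally changes which cell plays which normal role.

For $\xi\in\mathbb R^d$ and $k=1,\dots,d$, put

$$x_k(\xi)=\min\Big\{x\in\mathbb R:\ \sum_{i=1}^d\lfloor x-\xi_i\rfloor\ge k\Big\}. \tag{7}$$

Call $\xi$ *generic* if no difference $\xi_i-\xi_j$, $i\ne j$, is an integer. In that case $x_1,\dots,x_d$ are consecutive points of $\bigcup_i(\xi_i+\mathbb Z)$. Hence there is a unique permutation $\sigma_\xi$ with $x_k(\xi)\in\xi_{\sigma_\xi(k)}+\mathbb Z$. For other $\xi$, let $\sigma_\xi$ be the identity. One can picture the roles as particles on a circle that pass through each other, and the cells as particles that bounce.

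**Algorithm 1 (RRS).** Maintain (3) and (4) throughout. Stop as soon as the largest sum LLR exceeds all the others by at least $L$, and declare that cell. Until then, select cells as follows.

1. **Pilot.** Probe in round robin until one cell $\hat m$ leads all the others by at least $\log L$.
2. **Verification.** Give role 0 to $\hat m$ and label the other cells $1,\dots,d$. Initialize $q$ with the current beliefs, and set $Y_0=\dots=Y_d=0$. Draw $U$ uniformly from $[0,1]^d$. For $N=\lceil L/I^*\rceil$ steps:
   - Put $\xi=U+(Y_1,\dots,Y_d)/\sqrt N$, and give role $\sigma_\xi(k)$ to the cell labeled $k$.
   - Take the first maximizer $A$ in (6), in a fixed order, and probe the cells that play the roles in $A$.
   - For each $i\in A$, add $\ell(q_i,\lambda)$ to $Y_i$, using the observation of the cell in role $i$. Update $q$ as in (3).
3. **Completion.** Probe in round robin.

**Theorem 1.** *Every strategy satisfies $R(\Gamma)\ge c(L/I^*-C)$. RRS satisfies $P_e\le(M-1)c$ and $\mathbf E_m\tau\le(1+o(1))L/I^*$ for every $m$. Hence*

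$$R(\mathrm{RRS})\sim R^*\sim cL/I^*.$$

*If (1) holds, then $\mathbf E_m\tau\le L/I^*+C\sqrt L$ under RRS, and*

$$\frac{L}{I^*}-C\ \le\ \frac{R^*}{c}\ \le\ \frac{R(\mathrm{RRS})}{c}\ \le\ \frac{L}{I^*}+C\sqrt L.$$

The risk of RRS is an average over $U$. Some fixed value of $U$ therefore gives a deterministic strategy whose risk is no larger.

### B. RRS with an Index Rule

In general, (6) is an equation in $M$ variables. The next theorem gives conditions under which it need not be solved.

**Theorem 2.** *(a) Every maximizer in (6) contains role 0 if*

$$(M-1)\,u(\underline p)>v(\overline p)+|\rho|/\varepsilon. \tag{8}$$

*(b) The normal roles in every maximizer are those with the largest beliefs $q_i$ if*

$$|\rho|<\varepsilon^2\,v'(\underline p). \tag{9}$$

Condition (8) holds for all large $M$. Condition (9) asks for weak memory and does not involve $M$ or $K$. When both hold, RRS probes role 0 and the $K-1$ normal roles with the largest beliefs.

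### C. Comparison with ADHM

An *ordering rule* keeps a score for each cell, initially zero, and always probes $K$ cells with the largest scores. It adds $\ell(\tilde p_j(n),\lambda_j(n))$ to the score of each probed cell $j$, where $\tilde p_j(n)\in J$ may be any function of the past.

ADHM is an ordering rule. It uses a common belief $1-P_n^0$, and its update makes $P^0_{n+1}$ a convex combination of $1-\alpha$ and $\beta$. The variant with one filter per cell, whose scores are (4), is also an ordering rule.

**Theorem 3.** *(a) Let $1<K<M$. Suppose that $\rho>0$, or that $\rho<0$ and $1$ lies in the support of the law of $\lambda$ under $f$. There is $\kappa>0$ such that, for all small $c$, every ordering rule with any stopping and decision rules has $R\ge(1+\kappa)R^*$.*

*(b) Suppose that $K=M$, or that $K=1$ and (8) holds. Then the ordering rule with scores (4), and with the stopping and decision rules of RRS, has $R\sim R^*$.*

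The support condition holds for exponential and Gaussian pairs, so part (a) covers both exponential settings simulated in [1]. The loss arises because an ordering rule stays with a normal cell while its score is high, even when another cell has become more informative. The oracle model does not show this effect, since all cells share one belief there.

## IV. The Size of the Remainder

Let $\Delta(L)=R^*/c-L/I^*$. Take $M=3$, $K=2$, $\alpha=\beta=(1-\rho)/2$, and observations in $\{0,1,2\}$ with

$$f=\Big(\frac{1-\eta}2,\ \eta,\ \frac{1-\eta}2\Big),\qquad g=(0,\ \eta,\ 1-\eta). \tag{10}$$

Here $\lambda(y)=y$, so the symbol 1 is an erasure.

**Theorem 4.** *There is $\rho_0>0$ such that the following holds for $0<\rho\le\rho_0$ and $0\le\eta\le\rho$. Let $s=\log\rho/\log\eta$, with $s=0$ if $\eta=0$. Then*

$$\Delta(L)=\begin{cases}\Theta\big(L^{(1-s)/2}\big),&\eta<\rho,\\ \Theta(\log L),&\eta=\rho.\end{cases}$$

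As $\eta$ varies, $s$ covers $[0,1]$. Together with Theorem 1, this shows that under (1) the possible growth exponents of $1+|\Delta(L)|$ are exactly the points of $[0,1/2]$.

The exponent has a simple origin. The evidence against the two normal cells drifts apart by order $\sqrt L$, and correcting this requires probing the less informative cell. After $k$ erasures the two beliefs differ by order $\rho^k$. Corrections of cost $\rho^k$ are therefore available with frequency of order $\eta^k$.

## V. Conclusion

The hidden Markov search problem of [1] has an asymptotically optimal solution without an oracle, with a remainder of order at most $\sqrt L$ under (1). This order cannot be improved in general, and ranking cells by accumulated evidence can fail even at first order. We have not determined the exact order of the remainder for every instance, or the status of ADHM in the cases not covered by Theorem 3.

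## VI. Appendix

### A. Preliminaries and Proof of Lemma 1

Let $\mathcal F_n$ be the history up to time $n$, and let $N_j(n)$ count the probes of cell $j$. For any strategy, $e^{S_m(n)}$ is the density on $\mathcal F_n$ of $\mathbf P_m$ with respect to the law under which all cells are normal. So $e^{S_j-S_m}$ is a $\mathbf P_m$-martingale of mean one, and Ville's inequality gives

$$\mathbf P_m\Big(\sup_n\,[S_j(n)-S_m(n)]\ge x\Big)\le e^{-x}. \tag{11}$$

Under $\mathbf P_m$ and given the past, the observations at time $n$ are independent, with density $g_{p_m(n)}$ in cell $m$ and $f$ elsewhere. Put $\theta=\max_{p\in J}\int\sqrt{fg_p}<1$. For $j\ne m$,

$$e^{(S_j(n)-S_m(n))/2}\,\theta^{-N_j(n)-N_m(n)}\quad\text{is a }\mathbf P_m\text{-supermartingale}. \tag{12}$$

Fix the probing times and observed values of one cell over any time interval. Let $S^{[p]}$ be the LLR accumulated there by a filter started at $p$. Then $e^{S^{[p]}}=(1-p)\Lambda^0+p\Lambda^1$, where $\Lambda^0>0$ and $\Lambda^1\ge0$ are the likelihood ratios given the initial state. The derivative of $S^{[p]}$ lies in $[-1/(1-p),1/p]$. Whatever the length of the interval,

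$$|S^{[p]}-S^{[p']}|\le|p-p'|/\varepsilon\qquad(p,p'\in J). \tag{13}$$

*Proof of Lemma 1.* Let $V^\gamma$ be the optimal value with discount factor $\gamma<1$, on the larger state space $[0,1]\times J^d$. Regard a policy as a function of past observations, and fix one.

The law of the observations does not depend on $q_i$ for $i\ge1$. The expected $n$-step reward of role $i$ is $-1/d$ times its expected accumulated LLR. By (13), this reward is $1/(\varepsilon d)$-Lipschitz in $q_i$.

The law of the observations is affine in $q_0$, so the expected rewards of the normal roles are affine in $q_0$. By the chain rule, the expected reward of role 0 is the divergence of this law from the all-normal law, which is convex in $q_0$.

The discounted reward is a convex combination of the $n$-step rewards. Taking the supremum over policies shows that $V^\gamma$ is convex in $q_0$ and $1/(\varepsilon d)$-Lipschitz in each other coordinate. It is also symmetric in those coordinates.

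Let $\bar V=\sup_{J^M}V^\gamma$ and $\bar r=\sup r<\infty$. The state lies in $J^M$ after one step, so $V^\gamma\le\bar r+\bar V$ everywhere. Take $q\in J^M$ and $q'\in[0,1]\times J^d$. We can write $q_0=\varepsilon q_0'+(1-\varepsilon)x$ with $x\in[0,1]$. Convexity and the Lipschitz bound give

$$V^\gamma(q)\le\varepsilon V^\gamma(q')+1+(1-\varepsilon)(\bar r+\bar V).$$

Taking the supremum over $q$ yields $V^\gamma(q')\ge\bar V-(1+\bar r)/\varepsilon$. The oscillation of $V^\gamma$ is thus bounded uniformly in $\gamma$. By convexity on $[0,1]$, the functions $V^\gamma$ are uniformly Lipschitz in $q_0\in J$ as well.

By the Arzelà–Ascoli theorem, along some sequence $\gamma\uparrow1$ we have $V^\gamma-\bar V\to h$ uniformly on $J^M$ and $(1-\gamma)\bar V\to I^*$. The discounted Bellman equation converges to (6), and $h$ inherits the stated properties. Iterating (6) gives $|V_n-nI^*|\le\max h-\min h$. Always probing role 0 shows that $I^*\ge u(\underline p)>0$. ∎

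Define the *gap* of an action by

$$G(q,A)=I^*+h(q)-r(q,A)-P_Ah(q)\in[0,C].$$

Under $H_m$, identify cell $m$ with role 0 and the other cells with the normal roles in a fixed order. Put

$$Z=S_m-\max_{j\ne m}S_j,\qquad \bar Z=S_m-\frac1d\sum_{j\ne m}S_j,\qquad W(n)=\sum_{t\le n}G(p(t),\phi(t)).$$

The conditional mean increment of $\bar Z$ is the reward (5). Hence, for any strategy,

$$\mathcal M(n)=\bar Z(n)+W(n)-nI^*+h(p(n+1))-h(p(1)) \tag{14}$$

is a $\mathbf P_m$-martingale. Its increments are bounded in absolute value by $C+\sum_{j\in\phi(n)}\log^+\lambda_j(n)$. Each observation has conditional density at most $f+g$. The variable $\log^+\lambda$ is integrable under $g$ and has an exponential tail under $f$. So the increments are uniformly integrable conditionally on the past, and under (1) they have bounded conditional second moments.

Truncating the increments gives $\mathbf E_m|\mathcal M(n)|=o(n)$, and under (1) we have $\mathbf E_m|\mathcal M(n)|\le C\sqrt n$. For every integrable stopping time $\tau$, optional stopping gives

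$$I^*\mathbf E_m\tau=\mathbf E_m\bar Z(\tau)+\mathbf E_mW(\tau)+O(1). \tag{15}$$

These statements hold uniformly over strategies and initial beliefs in $J^M$.

### B. Proof of Theorem 1

**Step 1: The lower bound.** We may assume $R(\Gamma)\le2cL/I^*$. We prove the stronger inequality

$$\frac{R(\Gamma)}c\ge\frac L{I^*}+\frac1{I^*}\sum_m\pi_m\mathbf E_m\Big[|Z(\tau)-L|+\bar Z(\tau)-Z(\tau)+W(\tau)\Big]-C. \tag{16}$$

Since $\bar Z\ge Z$ and $W\ge0$, this implies the claimed bound.

By (11),

$$\mathbf E_m[(L-Z(\tau))_+;\ \delta\ne m]\le LP_e/\pi_m+d\le C.$$

A change of measure gives $\mathbf E_m[e^{S_j(\tau)-S_m(\tau)};\ \delta=m]=\mathbf P_j(\delta=m)\le P_e/\pi_j$ for $j\ne m$. Also

$$(L-Z(\tau))_+\mathbf 1\{\delta=m\}\le\log\Big(1+\mathbf 1\{\delta=m\}\sum_{j\ne m}e^{L+S_j(\tau)-S_m(\tau)}\Big).$$

Jensen's inequality now yields

$$\mathbf E_m(L-Z(\tau))_+\le C+\log(1+P_e/c). \tag{17}$$

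Insert $\bar Z=L+|Z-L|-2(L-Z)_++(\bar Z-Z)$ into (15), average over $m$, and add $P_e/c$ to the resulting expression for the mean delay. The function $x-(2/I^*)\log(1+x)$ is bounded below on $x\ge0$, so (16) follows. We also record that (15), (17) and $P_e/c\le CL$ give

$$\mathbf E_m\tau\ge L/I^*-C\log L. \tag{18}$$

**Step 2: Error probability and round robin.** For RRS, (11) gives $\mathbf P_m(\delta=j)\le c$ for $j\ne m$. Hence $P_e\le(M-1)c$.

From now on, run the selection rule without stopping. Suppose round robin starts at a finite stopping time $t_0$. Cell $m$ is then probed at least once in every $M$ steps, so (12) gives

$$\mathbf P_m\big(Z(t_0+n)<x\mid\mathcal F_{t_0}\big)\le d\,e^{(x-Z(t_0))/2}\,\theta^{\lfloor n/M\rfloor}.$$

Summing the minimum of this bound and 1 over $n$, we find that the conditional expected time until $Z\ge x$ is at most

$$C\big(1+(x-Z(t_0))_+\big). \tag{19}$$

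Let $\tau_1$ and $\tau_2=\tau_1+N$ be the ends of the first two phases. By (19) and (11), $\mathbf E_m\tau_1\le C\log L$ and $\mathbf P_m(\hat m\ne m)\le d/L$. Using (11) again, $\mathbf E_m[(L-Z(\tau_2))_+;\ \hat m\ne m]\le2d$. Therefore

$$\mathbf E_m\tau\le C\log L+\mathbf E_m(\tau_2-\tau_1)+C\,\mathbf E_m[(L-Z(\tau_2))_+;\ \hat m=m]. \tag{20}$$

**Step 3: Balancing.** Let $\bar\xi$ be the mean of the coordinates of $\xi$, and let $\|\cdot\|$ be the maximum norm. The map (7) has three properties.

- (i) $0\le x_k(\xi)-\bar\xi-k/d\le1$. This follows from $x-1<\lfloor x\rfloor\le x$.
- (ii) $|x_k(\xi)-x_k(\xi')|\le\|\xi-\xi'\|$. Indeed, $x_k$ is nondecreasing in each coordinate, and adding $a$ to all coordinates adds $a$ to $x_k$.
- (iii) If the whole segment $[\xi,\xi']$ is generic, then $\sigma_\xi=\sigma_{\xi'}$ and $x_k(\xi')-x_k(\xi)=\xi'_i-\xi_i$ for $i=\sigma_\xi(k)$. Indeed, the closed sets on which $x_k$ minus a given coordinate equals a given integer form a finite partition of the segment. By connectedness, only one is nonempty.

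Condition on the observations up to $\tau_1$, with $\hat m=m$. Role 0 carries the true belief of the target. Every probed normal role receives a fresh observation from $f$, whichever cell plays it. So $q$ evolves as the controlled chain of Lemma 1 with zero gaps, and the process $(q,Y_0,\dots,Y_d)$ is *independent of $U$*.

Measure time from $\tau_1$, and write $Y=(Y_1,\dots,Y_d)$ and $b_t=\|Y(t)-Y(t-1)\|$. Then $\mathbf E b_t^2\le C$, because these increments involve only observations from $f$. Call step $t$ a *crossing* if the segment $[\xi(t-1),\xi(t)]$ contains a nongeneric point. Each $U_i-U_j$ is uniform modulo 1, so

$$\mathbf P(t\text{ is a crossing}\mid Y)\le d^2b_t/\sqrt N. \tag{21}$$

Consider the cell labeled $k$. Add up, over the $N$ steps, the increments of the role that it plays at each step. By (ii) and (iii), this sum differs from $\sqrt N\,[x_k(\xi(N))-x_k(\xi(0))]$ by at most $2\sum_{\text{crossings}}b_t$. By (i), the latter quantity is within $\sqrt N$ of the mean $\bar Y(N)$.

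The cell keeps its role between crossings. On each such stretch, its own filter and the role's filter process the same data from possibly different starting beliefs. By (13), their accumulated LLRs differ by at most $1/\varepsilon$. Hence $E_k=S_k(\tau_2)-S_k(\tau_1)-\bar Y(N)$ satisfies

$$|E_k|\le\sqrt N+\frac1\varepsilon+\sum_{\text{crossings}}\Big(\frac1\varepsilon+2b_t\Big).$$

By (21), $\mathbf E|E_k|\le C\sqrt N$.

**Step 4: The delay.** Keep the same conditioning. We have $S_m(\tau_2)-S_m(\tau_1)=Y_0(N)$. Applying (14) to the role process gives $Y_0(N)-\bar Y(N)=NI^*+\mathcal M(N)+O(1)$. Since $Z(\tau_1)\ge0$ and $NI^*\ge L$,

$$(L-Z(\tau_2))_+\le|\mathcal M(N)|+\sum_k|E_k|+C.$$

The right side has mean $o(L)$, and mean $O(\sqrt L)$ under (1). Substituting in (20) completes the proof. ∎

### C. Proof of Theorem 2

(a) Suppose $0\notin A$, and replace some $j\in A$ by role 0. The reward rises by at least $u(\underline p)-v(\overline p)/d$. Dropping the probe of $j$ moves its next belief by at most $|\rho|$, so it changes $P_Ah$ by at most $|\rho|/(\varepsilon d)$. Adding the probe of role 0 cannot lower $P_Ah$, because $h$ is convex in $q_0$ and $\mathbf E_{g_p}TB(p,\lambda)=Tp$. Thus, under (8),

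$$G(q,A)\ge\kappa\qquad\text{whenever }0\notin A. \tag{22}$$

(b) Let $j\in A$ and $i\notin A$ be normal roles with $q_i\ge q_j$. Let $A'$ be $A$ with $j$ replaced by $i$. By symmetry, using $A'$ at $q$ has the same value as using $A$ after exchanging $q_i$ and $q_j$.

This exchange raises the reward by $(v(q_i)-v(q_j))/d$. On $J$ we have $\partial_pB\le1/(4p(1-p))\le1/(2\varepsilon)$. So, for the same observations, the exchange moves each of the two next beliefs by at most $|\rho|(q_i-q_j)/(2\varepsilon)$. It therefore changes $P_Ah$ by at most $|\rho|(q_i-q_j)/(\varepsilon^2d)$. Since $v'(\underline p)\le v'\le1/\varepsilon$ on $J$, condition (9) gives

$$\kappa(q_i-q_j)\le G(q,A)-G(q,A')\le C(q_i-q_j). \tag{23}$$

In particular, $A$ is not a maximizer if $q_i>q_j$. ∎

### D. Proof of Theorem 3

Steps 1–4 prove part (a), and Step 5 proves part (b).

**Step 1: A rested normal cell is sometimes better than the current one.** In this step all observations have density $f$. Let $F_k(p)$ be the expected sum of $v$ over $k$ consecutive probes of a normal role started at $p$. Then $F_{k+1}(p)=v(p)+\mathbf EF_k(TB(p,\lambda))$, and $F_k$ is $1/\varepsilon$-Lipschitz by (13).

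Put $\bar F_n=n^{-1}\sum_{k=1}^nF_k$. Along a subsequence, $\bar F_n-\bar F_n(p^*)$ converges uniformly to a Lipschitz function $w$, and $F_n(p^*)/n$ converges to some $\bar v$. Averaging the recursion gives

$$\bar v+w(p)=v(p)+\mathbf E\,w(TB(p,\lambda)),\qquad w(p^*)=0. \tag{24}$$

*Claim.* There are $n_0$ and $a>0$ such that, from any belief in $J$, the belief $p$ after $n_0$ probes satisfies $w(p)\le-2a$ with probability at least $a$.

To prove this, let $Q_k=\Lambda^1/\Lambda^0$ for $k$ consecutive observations. Then $F_k(p)$ equals a constant minus $\mathbf E\log(1-p+pQ_k)$, so

$$F_k'(p)=\frac{p-\mathbf EB(p,Q_k)}{p(1-p)},\qquad 0\le F_k''\le\varepsilon^{-2}. \tag{25}$$

The variable $\lambda$ is nonconstant with mean 1, and $B(p,\cdot)$ is strictly concave. Hence $b=\min_{p\in J}[p-\mathbf EB(p,\lambda)]>0$. Fix a point $x_-<1$ in the support of $\lambda$.

*Case $\rho>0$.* We have $Q_0=1$, and $Q_k$ is distributed as $\lambda\,\psi(Q_{k-1})$ with independent factors, where

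$$\psi(x)=\frac{\beta+(1-\beta)x}{1-\alpha+\alpha x}.$$

For $\rho>0$ this function is increasing and concave, and $\psi(1)=1$. By induction, $\mathbf E\psi(Q_{k-1})\le1$. Jensen's inequality, applied given $\lambda$, yields $\mathbf EB(p,Q_k)\le\mathbf EB(p,\lambda)\le p-b$. So $F_k'\ge4b$ for all $k\ge1$, and $w$ is strictly increasing.

The event $\lambda\le(1+x_-)/2$ has positive probability. On it, $B(p,\lambda)\le p-b'$ for some $b'>0$ and all $p\in J$, so the next belief $p'$ satisfies $p'-p^*\le\rho(p-p^*-b')$. After $n_0$ such observations, the belief is at most $p^*+\rho^{n_0}-\rho b'$. Taking $n_0$ large proves the claim.

*Case $\rho<0$.* The quantity $B(p^*,Q_k)$ is the posterior probability of state 1 at the first of the $k$ times. A stationary two-state chain is reversible, and the observations are i.i.d. under $f$. So this quantity has the same law as the posterior probability of state 1 at the last time.

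Put $\mu_k=p^*-\mathbf EB(p^*,Q_k)$. The forward recursion (3) then gives $\mu_k\ge\rho\mu_{k-1}+b$. Averaging over $k$ and using $1-\rho<2$ gives $\liminf n^{-1}\sum_{k\le n}\mu_k\ge b/2$. By (25), $\liminf\bar F_n'(p^*)\ge2b$, and

$$w(p^*-x)\le-2bx+\frac{x^2}{2\varepsilon^2}<0\qquad\text{for }0<x<4b\varepsilon^2,\ \ p^*-x\in J.$$

Feed the filter the value $\lambda=1$ for $n_1$ steps, then $x_-$ once, then $1$ for $n_2$ steps. Starting from $p$, it ends at

$$p^*+\rho^{n_2+1}\big(B(T^{n_1}p,x_-)-p^*\big).$$

For large $n_1$, the bracket is negative and bounded away from zero, uniformly in $p$. For large odd $n_2$, the final belief then lies in a compact subset of $(p^*-4b\varepsilon^2,p^*)$. By uniform continuity, the same holds for all input sequences close to this one. These have positive probability because $1$ and $x_-$ lie in the support. The claim follows.

**Step 2: Probing a fixed set loses reward at a linear rate.** Let $A$ contain role 0. Since $1<K<M$, it contains a normal role $j$ and omits a normal role $j'$. Modify the policy that always probes $A$ by sharing one probe between $j$ and $j'$, as follows.

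Use blocks of a fixed length, at least $n_0$, so long that a role left idle for a block ends with $w\ge-a$. At the end of each block, move the probe to the idle role if the probed role has $w\le-2a$.

Summing (24) shows that the expected sum of $v$ collected by this probe in $n$ steps is $n\bar v+O(1)$ plus the expected increase of $w$ at the moves. By the claim, this increase is at least $a^2$ per block. Without moves the sum is $n\bar v+O(1)$.

So always probing $A$ earns at most $V_n(q)-\kappa n+C$. By Lemma 1 and the definition of $G$, there is $n_3$ such that probing $A$ for $n_3$ steps incurs an expected total gap of at least 1, from every state.

**Step 3: An ordering rule often keeps the same set.** Work under $\mathbf P_m$, and continue the ordering rule after $\tau$. Choose $x_+>1$ with $\mathbf P_f(\lambda\ge x_+)>0$.

Suppose all probed cells return $\lambda\ge x_+$ for $k$ consecutive steps. This has conditional probability at least $(\varepsilon\mathbf P_f(\lambda\ge x_+))^{Kk}$. The probed set then stays the same and gains a lead of at least $k\log(1+\varepsilon(x_+-1))$ over all other cells. A score falls by at most $C_0=\log(1/\varepsilon)$ per step. For a large fixed $k$, the same set is therefore probed for $n_3$ further steps, whatever is observed.

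With $n_4=k+n_3$, Step 2 gives

$$\mathbf E_m[W(t+n_4)-W(t)\mid\mathcal F_t]\ge\kappa\,\mathbf 1\{m\in\phi(t+1)\}.$$

Multiplying by $\mathbf 1\{t<\tau\}$ and summing over $t$ yields $\mathbf E_mW(\tau)\ge\kappa\,\mathbf E_mN_m(\tau)-C$.

**Step 4: The target is probed often.** We may assume $R\le2cL/I^*$. By induction, every score at time $n$ is at least $-(N_m(n)+1)C_0$. Indeed, if $m$ is probed in the next step, the bound falls by $C_0$. If it is not, each probed cell starts at or above the score of $m$, which is at least $-N_m(n)C_0$.

Every step probes a normal cell, and each probe of a normal cell changes its score by at most $-v(\underline p)$ in conditional mean. Optional stopping for the sum of the normal scores gives

$$v(\underline p)\,\mathbf E_m\tau\le dC_0\,(\mathbf E_mN_m(\tau)+1).$$

With Step 3 and (18), this gives $\mathbf E_mW(\tau)\ge\kappa L$ for large $L$. Part (a) follows from (16) and Theorem 1.

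**Step 5: Part (b).** For $K=M$ the strategy coincides with RRS. Let $K=1$. A normal cell $j$ is probed only when $S_j\ge S_m$. By (12) and Ville's inequality, $\mathbf P_m(N_j(\infty)>k)\le\theta^k$. Hence $\mathbf E_m\sup_n|S_j(n)|\le C$. By Theorem 2(a), probing $m$ has zero gap, so also $\mathbf E_mW(\infty)\le C$.

Let $t=\tau\wedge n$ with $n\ge1$. Since $Z(t-1)<L$,

$$\bar Z(t)\le L+[S_m(t)-S_m(t-1)]+2\max_{j\ne m}\sup_k|S_j(k)|.$$

By conditional uniform integrability, for each $\zeta>0$ the bracket has mean at most $C_\zeta+\zeta\,\mathbf E_mt$. Then (15) gives $(I^*-\zeta)\mathbf E_mt\le L+C_\zeta+C$. Let $n\to\infty$, then $L\to\infty$, then $\zeta\to0$. Together with $P_e\le(M-1)c$, this proves (b). ∎

### E. Proof of Theorem 4

Terms written $O(\rho)$ have absolute constants, while $C$ and $\kappa$ may depend on $\rho$ and $\eta$. Let $v_0=\frac12\log\frac43\approx0.144$. In the model (10),

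$$v(p)=-\tfrac{1-\eta}2\log(1-p^2),\qquad u(p)=\tfrac{1-\eta}2\big[(1+p)\log(1+p)+(1-p)\log(1-p)\big].$$

As $\rho\to0$ with $\eta\le\rho$, the interval $J$ shrinks to $\{1/2\}$. On it, $v=v_0+O(\rho)$, $v'\to2/3$ and $u\to0.130\ldots$ So (8) and (9) hold for small $\rho_0$.

**Step 1: The imbalance.** Work under $H_m$ and name the normal cells $+1$ and $-1$. Put $X=S_{-1}-S_{+1}$, so that $\bar Z-Z=|X|/2$. Let the *favorite* $i(t)\in\{\pm1\}$ be the normal cell with the larger belief. In a tie keep the previous favorite, starting from $+1$. By (22) and (23), there are three kinds of step.

- A *regular* step probes $m$ and the favorite. Its gap is zero.
- A *deviation* probes $m$ and the other normal cell. Its gap is between $\kappa$ and $C$ times $|p_{+1}-p_{-1}|$.
- A *blind* step probes both normal cells. Its gap is at least $\kappa$.

Suppose exactly one normal cell $j$ is probed. The symbol 2 makes $j$ the favorite, and the symbol 0 makes $-j$ the favorite. We call either outcome a *reset*. After a reset the two beliefs differ by between $\rho/10$ and $\rho$, because $B(p,2)=2/3+O(\rho)$ and $B(p,0)=0$. An erasure keeps the favorite and multiplies the difference by $\rho$.

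So, independently of the past, a non-blind step is an erasure with probability $\eta$, and otherwise resets the favorite to a fair random sign. After a reset and $k$ erasures, a deviation has gap between $\kappa\rho^k$ and $C\rho^k$.

For normal beliefs $q$ with favorite $i$, define

$$\chi(q,i)=\sum_{t\ge1}\mathbf E\big[i(t)\,v(p_{i(t)}(t))\big],$$

where the process starts from $(q,i)$ and all steps are regular. We show that the series converges and that

$$\chi(q,i)=iv_0+O(\rho). \tag{26}$$

Write $v(p_{i(t)}(t))=v_0+e_t$, where $e_t=O(\rho)$. Since $\mathbf E\,i(t)=i\eta^{t-1}$, the constant part sums to $iv_0/(1-\eta)$.

In regular steps the favorite changes exactly at the symbol 0, which sets the belief of the probed cell to $\alpha$. Once two zeros have occurred, $e_t$ is therefore determined by the observations from the second most recent zero onward.

Now exchange 0 and 2 in the first non-erased observation. This preserves the law. On the event that two further zeros occur before $t$, it reverses $i(t)$ and preserves $e_t$. That event is invariant under the exchange, so it contributes zero to $\mathbf E[i(t)e_t]$. Its complement has probability at most $\mathbf P(\mathrm{Bin}(t-1,1/4)\le2)$, which is summable in $t$. This proves (26).

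Put $\hat X(n)=X(n)+\chi(p(n+1),i(n+1))$, with $\chi$ evaluated at the two normal beliefs. Its increments are bounded. For small $\rho_0$ they have three further properties.

- (P1) In a regular step the conditional mean is zero, by the definition of $\chi$.
- (P2) In a deviation with favorite $i$, the conditional mean is within $v_0/2$ of $-2iv_0$. Indeed, by (26) it equals $-iv_0+\eta iv_0-iv_0+O(\rho)$.
- (P3) In every step the conditional variance is at least $\kappa$. Indeed, changing one normal observation from 0 to 2 changes $X$ by at least 1, while $|\chi|\le0.2$. If the other normal cell is also probed, fix its observation at 0. Both outcomes then have probability at least $1/16$.

**Step 2: Many steps must be irregular.** Take a strategy with $R\le R^*+c$. Put $\Delta_1=1+\max\{\Delta(L),0\}$, so that $\Delta_1\le C\sqrt L$ by Theorem 1. By (16),

$$\mathbf E_m\big[|Z(\tau)-L|+|X(\tau)|+W(\tau)\big]\le C\Delta_1. \tag{27}$$

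Also $\mathbf E_m\mathcal M(\tau)^2\le C\,\mathbf E_m\tau\le CL$. With $N=\lceil L/I^*\rceil$, (14) and (27) give

$$\mathbf E_m|\tau-N|\le C\sqrt L. \tag{28}$$

For a deterministic time interval $I$, consider the steps in $I\cap[1,\tau]$. Let $n_I$ be their expected number, $\nu_I$ the expected number that are not regular, and $W_I$ their expected total gap. We claim that, for a suitable constant $C_1$ and integer $t$,

$$\nu_{(N-t,\infty)}\ge\kappa\sqrt t-C\Delta_1\qquad\text{if }C_1\sqrt L\le t\le N. \tag{29}$$

Let $\mathcal N$ be the martingale part of $\hat X$, stopped at $\tau$, and let $\zeta=\mathcal N(N)-\mathcal N(N-t)$. By (P3) and (28),

$$\mathbf E\zeta^2\ge\kappa\big(t-\mathbf E(N-\tau)_+\big)\ge\kappa t/2.$$

Bounded increments give $\mathbf E\zeta^4\le Ct^2$. By Hölder's inequality, $\mathbf E|\zeta|\ge\kappa\sqrt t$.

The process $\hat X((N-t)\wedge\tau)+\mathcal N(n)-\mathcal N(N-t)$, $n\ge N-t$, is a martingale bounded in mean square. Its mean absolute value is nondecreasing, and two of its values differ by $\zeta$. So its limit has mean absolute value at least $\mathbf E|\zeta|/2$. By (P1), this limit differs from $\hat X(\tau)$ by at most $C$ times the number of irregular steps in $(N-t,\tau]$. Now (27) gives (29).

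**Step 3: The cost of irregular steps.** For every interval $I$ and integer $k\ge0$,

$$\nu_I\le C\big(1+\eta^kn_I+\rho^{-k}W_I\big). \tag{30}$$

To see this, cut $I\cap[1,\tau]$ into runs, starting a new run after every reset and every blind step. After each step, the run continues with conditional probability at most $\eta\le1/2$. Given its start, a run therefore has expected length at most 2, and on average at most $2\eta^k$ steps beyond its first $k$.

Blind steps, the first run, and the runs that follow blind steps contribute at most $C(1+W_I)$. The expected number of runs is at most $n_I$, so steps beyond the first $k$ of a run contribute at most $2\eta^kn_I$. Every remaining deviation has gap at least $\kappa\rho^k$. This proves (30).

If $\eta=0$, take $k=1$. Otherwise $\rho=\eta^s$, and we optimize over $k$. In both cases,

$$\nu_I\le C\Big(1+W_I+n_I^{s/(1+s)}\,W_I^{1/(1+s)}\Big). \tag{31}$$

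**Step 4: The lower bound.** Let $s<1$. Using (29) with $t=N$, together with (27) and (31), gives

$$\sqrt L\le C\big(\Delta_1+L^{s/(1+s)}\Delta_1^{1/(1+s)}\big).$$

Hence $\Delta_1\ge\kappa L^{(1-s)/2}$.

Let $s=1$. We may assume $\Delta_1\le\log L$. Put $t_j=2^j\lceil\sqrt L\rceil$, $I_0=(N-t_0,\infty)$, and $I_j=(N-t_j,N-t_{j-1}]$ for $j\ge1$. By (28), $n_{I_j}\le Ct_j$ for all $j\ge0$.

There are at least $\kappa\log L$ indices $j$ with $C_1\sqrt L\le t_j\le N$. For each of them, (29) and (31) give

$$\kappa\sqrt{t_j}\le C\log L+C\sum_{l\le j}\sqrt{t_lW_{I_l}}.$$

The logarithmic term is $o(\sqrt{t_j})$. Dividing by $\sqrt{t_j}$ and applying the Cauchy–Schwarz inequality gives $\sum_{l\le j}2^{(l-j)/2}W_{I_l}\ge\kappa$. Summing over $j$ yields $\mathbf E_mW(\tau)\ge\kappa\log L$. By (27), $\Delta_1\ge\kappa\log L$.

**Step 5: A matching strategy.** For $\eta=0$, Theorem 1 gives the upper bound. Let $\eta>0$, and let $\Psi=L^{(1-s)/2}$ if $s<1$ and $\Psi=\log L$ if $s=1$. We replace the verification phase of RRS by the following one.

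Treat $\hat m$ as the target, use the true beliefs, and measure $\bar Z$, $Z$ and $X$ from the start of the phase. Put $z_j=2^{-j}L$. Stage $j=0,1,\dots$ runs until $L-\bar Z\le z_{j+1}$. Let $x_j$ be the value of $\hat X$ at its start, and put

$$n_j=\lfloor z_j/8\rfloor,\qquad a_j=\lfloor|x_j|/(2v_0)\rfloor.$$

If $z_j<16$ or $a_j>n_j/8$, the phase ends and stage $j$ is not run. Otherwise, if $a_j=0$, all steps of the stage are regular.

In the remaining case, let $k\ge0$ be the largest integer with $\eta^kn_j/8\ge a_j$. Call one of the first $n_j$ steps an *opportunity* if it is immediately preceded, within the stage, by a reset to $\operatorname{sign}(x_j)$ and then exactly $k$ erasures. Deviate at the first $a_j$ opportunities, and make all other steps regular.

Finally, cut the phase off after $\lceil2L/u(\underline p)\rceil$ steps.

We first analyze the phase given $\hat m=m$ and without the cutoff. The increments of $\bar Z$ are at most 2 in absolute value and have conditional mean at least $u(\underline p)$. So stage $j$ starts with $L-\bar Z\in(z_j-2,z_j]$. If it is run, it lasts at least $n_j$ steps and has conditional expected length at most $Cz_j$.

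*The imbalance stays small.* Suppose $a_j\ge1$. Then $k\le\log_2(n_j/8)$, so at least $n_j/2$ steps can be opportunities. Each is one with probability $(1-\eta)\eta^k/2\ge\eta^k/4$. The number of opportunities thus has mean at least $a_j$. Any two of these events are disjoint or independent, so its variance is at most $n_j$. The shortfall from $a_j$ therefore has second moment at most $n_j$.

By (P1) and (P2), $x_j$ plus the total drift of $\hat X$ in the stage has absolute value at most $|x_j|/4+C(1+\text{shortfall})$. The martingale part has second moment at most $Cz_j$. Set $x_{j+1}=0$ if stage $j$ is not run. Then

$$\|x_{j+1}\|_2\le\tfrac14\|x_j\|_2+C\sqrt{z_j}.$$

Since $|x_0|\le1$, induction gives $\mathbf Ex_j^2\le Cz_j$ for the $O(\log L)$ indices with $z_j\ge8$.

*The total gap is small.* By the maximality of $k$, we have $\rho^k\le C(a_j/n_j)^s$. So the gap incurred in stage $j$ is at most $C|x_j|^{1+s}z_j^{-s}$. As $1+s\le2$, its mean is at most $Cz_j^{(1-s)/2}$. The sum over $j$ is at most $C\Psi$. The phase ends with $\bar Z\le L$, so by (15) its expected length is at most $L/I^*+C\Psi$.

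*The final deficit is small.* If the phase ends at index $j$, then $z_j<16$ or $|x_j|\ge\kappa z_j$. In either case,

$$L-Z\le z_j+|x_j|+C\le C\,(1+x_j^2/z_j).$$

Summing over the possible indices gives $\mathbf E(L-Z)_+\le C\log L$. The actual lead of cell $m$ is at least this $Z$, since $m$ was leading when the phase began.

It remains to restore the cutoff. Given $\hat m=m$, Chebyshev's inequality shows that it interrupts the phase with probability at most $C/L$, and the deficit is then at most $CL$. The event $\hat m\ne m$ has probability at most $2/L$, and on it the phase lasts at most $CL$ steps. Both effects add $O(1)$.

The derivation of (20) applies unchanged, and gives $\mathbf E_m\tau\le L/I^*+C\Psi$. Since $P_e\le2c$, we conclude that $\Delta(L)\le C\Psi$. ∎
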